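# HOW MUCH EXPERIENCE DOES EMPOWERMENT NEED? NEAR-MINIMAX RATES IN UNKNOWN TABULAR ENVIRONMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact algorithms for empowerment take the transition function as input, and a learning agent does not have it. We determine, up to logarithmic factors, how many episodes are needed to estimate the empowerment of every state to additive error $\varepsilon$. The environment is Markovian and time-homogeneous, with $n$ states, $|\mathcal A|$ actions and at most $b$ successors per state-action pair, and the agent chooses where episodes start. At horizon $T+1$ the answer is $n|\mathcal A|(b/\varepsilon+\kappa/\varepsilon^2)$. Here $\kappa=1$ for process empowerment, $\kappa=\min\{b,T+1\}$ for open-loop empowerment and $\kappa=b$ for option-based empowerment. One algorithm attains all three rates and returns computable error bars. The matching lower bounds hold when $n$, $1/\varepsilon$ and $2^T|\mathcal A|$ exceed an absolute constant, with $T\ge1$ for options. They apply to every estimator, even one that only has to select a most empowered state from a given set. In the worst case, therefore, no method reaches a small constant error without about as many samples as the transition table has entries.

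## 1 INTRODUCTION

An agent placed in a new environment has to discover what its actions do, often before it is given a task. Intrinsic rewards are meant to direct it during this period. Empowerment (Klyubin et al., 2005) is one of the most studied: it favours states from which the agent can bring about many distinguishable futures.

Three versions are in use. Open-loop empowerment considers fixed action sequences. Option-based empowerment considers closed-loop skills (Gregor et al., 2017). Process empowerment considers the whole history of actions and states (Tiomkin et al., 2025). Anonymous (2026) showed that, under Markov dynamics, process empowerment is an optimisation over Markov policies, and gave an algorithm with polynomial cost per iteration.

That work names a remaining obstacle: the transition function must be known. It proposes computing empowerment from a model while the model is being learnt, and leaves the proposal open. Three questions follow. When can the resulting values be trusted? How much experience does this take? Could an estimator that avoids the model need much less?

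We answer them for tabular environments. First, we bound the error of each learnt value by a quantity that one backward pass computes, however the data were collected. Second, we give an exploration rule that makes this bound small. Third, we prove that no method improves on the result by more than logarithmic factors, under the size conditions in the abstract. Table 1 gives the rates.

**Table 1:** Worst-case number of episodes for additive error $\varepsilon$, up to logarithmic factors (Theorems 4 and 6).

| Variant | Episodes |
|---|---|
| Process | $n\lvert\mathcal A\rvert\,(b/\varepsilon+1/\varepsilon^2)$ |
| Open-loop | $n\lvert\mathcal A\rvert\,(b/\varepsilon+\min\{b,T+1\}/\varepsilon^2)$ |
| Option-based | $n\lvert\mathcal A\rvert\,b/\varepsilon^2$ |

Process empowerment has the richest channel input, yet it is the cheapest to learn, and its cost depends only logarithmically on the horizon. The $1/\varepsilon^2$ term of the classical open-loop version grows linearly with the horizon until the horizon reaches $b$.

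## 2 BACKGROUND AND RELATED WORK

### 2.1 Background

The environment has a state set $\mathcal S$ of size $n$ and an action set $\mathcal A$. A pair $x=(s,a)$ has a successor distribution $P_x$, which we call its *row*. Rows do not depend on time and have at most $b$ atoms. The learner knows a valid $b$ with $2\le b\le n$, and $b=n$ is always valid. Logarithms are natural unless marked.

Fix a start state $s$ and a horizon $T+1$. Write $X_t=(S_t,A_t)$, let $q^\pi$ be the law of $S_{T+1}$ under a policy $\pi$, and let $h(x)=H(P_x)$. By Proposition 1 of Anonymous (2026) and its proof, process empowerment is
$$\mathcal E^{\rm PR}(s)=\max_\pi\ \big[H(q^\pi)-\mathbb E^\pi h(X_T)\big],$$
where $\pi$ ranges over randomised, time-dependent Markov policies. The laws of $X_T$ under these policies form a convex polytope.

Open-loop empowerment $\mathcal E^{\rm OL}(s)$ is the capacity of the channel $\sigma\mapsto q^\sigma$, where $\sigma\in\mathcal A^{T+1}$. Option-based empowerment $\mathcal E^{\rm OP}(s)$ is the capacity of $\pi\mapsto q^\pi$ over deterministic Markov policies, with no limit on the number of options. Other policies only add mixtures of these output laws and do not change the capacity. We write $\mathcal E$ for any of the three and set
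$$\kappa^{\rm PR}=1,\qquad \kappa^{\rm OL}=\min\{b,T+1\},\qquad \kappa^{\rm OP}=b .$$

In an *episode*, the learner chooses a start state and a policy and observes $T+1$ transitions. Section 3.3 treats a fixed start state.

Let $D$ be the Kullback–Leibler divergence and $\mathrm{Hel}^2(p,q)=\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$. Recall that $\mathrm{TV}^2\le\mathrm{Hel}^2\le\min\{D,2\,\mathrm{TV}\}$. We use three published facts, in which $\hat p$ is the empirical law of $N$ independent draws from $p$.

- **(F1)** If $p$ has at most $b$ atoms, then $\Pr[D(\hat p\|p)>y]\le(N+1)^be^{-Ny}$ (Cover & Thomas, 2006, Theorem 11.2.1).
- **(F2)** If $W$ takes values in an interval of length $R$, then $|\hat pW-pW|\le\sqrt{2y\operatorname{Var}_{\hat p}(W)/N}+3Ry/N$ with probability at least $1-3e^{-y}$ (Audibert et al., 2009, Theorem 1).
- **(F3)** $D(p\|q)\le(2+\log\max_y p_y/q_y)\,\mathrm{Hel}^2(p,q)$ (Birgé & Massart, 1998, Lemma 5).

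The letters $c,C$ and the notations $O,\Omega$ stand for absolute constants. $\tilde O$ also hides logarithms.

### 2.2 Related work

Sample-based methods for empowerment mostly optimise learnt bounds or surrogates (Mohamed & Rezende, 2015; Gregor et al., 2017; Ji et al., 2026; Garg et al., 2026). Known limitations of variational bounds concern large values of mutual information (McAllester & Stratos, 2020; Song & Ermon, 2020). Our lower bounds hold for values of at most two bits. Egger et al. (2023) give confidence bounds for the capacity of a sampled one-step channel. We know of no earlier minimax rate for multi-step empowerment.

Reward-free exploration learns a model that serves all rewards. For dense dynamics and total reward at most one, its cost is of order $n^2|\mathcal A|/\varepsilon^2$ episodes up to logarithms (Jin et al., 2020; Zhang et al., 2021). This equals our option-based rate at $b=n$.

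The closest upper bounds concern maximum-entropy exploration (Hazan et al., 2019). Tiapkin et al. (2023) use the variational form of entropy and show that this task can be statistically easier than reward-free exploration. Their bounds are polynomial in the horizon and concern finding one policy.

Several of our tools are borrowed. Exploration bonuses of order $1/N$ come from Ménard et al. (2021), and the total-variance argument from Azar et al. (2013). Wang et al. (2025) use Hellinger distance in horizon-free analysis. Our lower bounds combine a best-arm argument (Mannor & Tsitsiklis, 2004) with moment matching, as developed for entropy (Valiant & Valiant, 2011; Jiao et al., 2015; Wu & Yang, 2016) and for the absolute value (Cai & Low, 2011).

## 3 LEARNING EMPOWERMENT FROM SAMPLED TRANSITIONS

The upper bound is built in three steps. We first certify the empowerment of a learnt model. We then explore until the certificate is small. Finally, we give a version that does not choose start states.

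### 3.1 An error certificate for a learnt model

Suppose that at most $M\ge2$ transitions are observed, under any adaptive rule. Fix $\delta\in(0,1)$ and a number
$$\iota\ge\log\big(4n|\mathcal A|(T+1)M/\delta\big).$$
Let $N(x)$ count the visits to $x$, and let $\hat P_x$ be the empirical row, taken to be a self-loop if $N(x)=0$. A hat marks a quantity computed in this model. Put
$$u(x)=\min\{1,\ 4b\iota/N(x)\}.$$

Imagine that at each time $t$ an alarm rings with probability $u(X_t)$, without affecting the dynamics. Let $\tau$ be the time of the first alarm, with $\tau=T+1$ if there is none. Define
$$\gamma^\pi(s)=\hat{\mathbb P}^\pi_s(\tau\le T),\qquad \gamma(s)=\max_\pi\gamma^\pi(s).$$
Then $\gamma=\Gamma_0$, where $\Gamma_{T+1}=0$ and
$$\Gamma_t(s)=\max_a\big[u(s,a)+(1-u(s,a))\,\hat P_{s,a}\Gamma_{t+1}\big].\tag{1}$$
Both $u$ and $\gamma$ lie in $[1/M,1]$. The error bar will be a constant multiple of
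$$\Delta(s)=\iota\Big(\sqrt{\kappa\gamma(s)/b}+\gamma(s)\Big).$$

To handle adaptive sampling, draw in advance an independent sequence of successors for each $x$, and use its $j$-th entry at the $j$-th visit. Apply (F1) with $y=2b\iota/N$, and take a union bound over $x$ and $N\le M$. With probability at least $1-\delta/4$, at all times,
$$D(\hat P_x\|P_x)\le u(x)/2\qquad\text{whenever }u(x)<1.\tag{2}$$

Next, let $\mathcal F$ be a family of at most $e^{3\kappa\iota}$ functions $\mathcal S\to[-\iota,\iota]$. It may depend on $P$ but not on the data. Put $R=2\iota$ and $\rho=4\kappa/b\le4$. Apply (F2) with $y=5\kappa\iota$, and take a union bound over $x$, $N$ and $\mathcal F$. With probability at least $1-\delta/4$, at all times,
$$|(\hat P_x-P_x)W|\le\sqrt{\rho\,u(x)\operatorname{Var}_{\hat P_x}(W)}+R\rho\,u(x)\qquad\text{for }W\in\mathcal F,\ u(x)<1.\tag{3}$$

Proposition 1 turns (2) into a bound on whole trajectories. Proposition 2 turns (3) into a sharper bound for fixed rewards. Both are deterministic statements, so the policies in them may depend on the data.

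**Proposition 1 (Closeness of trajectory laws).** *If (2) holds, then for every start state and Markov policy $\pi$,*
$$\mathrm{Hel}^2(\hat{\mathbb P}^\pi,\mathbb P^\pi)\le5\gamma^\pi\qquad\text{and}\qquad \mathbb P^\pi(\tau\le T)\ge\gamma^\pi/4 .$$

*Proof.* Let $\tilde{\mathbb P}$ be the law of the trajectory and its alarms when transitions follow $\hat P$ at times $t<\tau$ and $P$ at times $t\ge\tau$. It agrees with $\hat{\mathbb P}^\pi$ up to the first alarm. Hence
$$\mathrm{TV}(\tilde{\mathbb P},\hat{\mathbb P}^\pi)\le\gamma^\pi,\qquad 
\tilde{\mathbb E}\sum_{t<\tau}u(X_t)\le\tilde{\mathbb E}\sum_{t\le T}\mathbf 1[\tau\ge t]\,u(X_t)=\tilde{\mathbb P}(\tau\le T)=\gamma^\pi.\tag{4}$$
On $\{t<\tau\}$ we have $u(X_t)<1$ almost surely. The chain rule, (2) and (4) give $D(\tilde{\mathbb P}\|\mathbb P^\pi)\le\gamma^\pi/2$. By the triangle inequality,
$$\mathrm{Hel}^2(\hat{\mathbb P}^\pi,\mathbb P^\pi)\le2(2\gamma^\pi)+2(\gamma^\pi/2)=5\gamma^\pi.$$

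For the second claim, use $\tilde{\mathbb E}f\le D(\tilde{\mathbb P}\|\mathbb P^\pi)+\log\mathbb E^\pi e^f$ with $f=\mathbf 1[\tau\le T]$. It gives $\gamma^\pi\le\gamma^\pi/2+(e-1)\,\mathbb P^\pi(\tau\le T)$. □

**Proposition 2 (Transfer of a fixed value function).** *Let $W_0,\dots,W_{T+1}$ take values in $[-\iota,\iota]$, with $W_1,\dots,W_{T+1}\in\mathcal F$. The last may also depend on $X_T$, provided that every $W_{T+1}(x,\cdot)$ is in $\mathcal F$. Suppose that (3) holds and that the Markov policy $\pi$ satisfies*
$$W_t(s')\le\sum_a\pi_t(a\mid s')\,P_{s',a}W_{t+1}\qquad\text{for all }s'\text{ and }t\le T.$$
*Then $\hat{\mathbb E}^\pi_sW_{T+1}\ge W_0(s)-O(\Delta(s))$.*

*Proof.* Add $\iota$ to all the functions, so that they take values in $[0,R]$. Work under $\tilde{\mathbb P}$ and write $\gamma=\gamma(s)$.

Condition on the past, including $X_t$ and the alarm at time $t$. The mean of $W_{t+1}(S_{t+1})$ is then $Q_t+e_t$, where
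$$Q_t=P_{X_t}W_{t+1},\qquad e_t=\mathbf 1[t<\tau]\,(\hat P_{X_t}-P_{X_t})W_{t+1}.$$
Call its conditional variance $v_t$. Put $F=\tilde{\mathbb E}\sum_t|e_t|$ and $\Sigma=\tilde{\mathbb E}\sum_tv_t$. On $\{t<\tau\}$, $v_t$ is the variance that appears in (3). So (3), (4) and Cauchy–Schwarz give
$$F\le\sqrt{\rho\gamma\Sigma}+R\rho\gamma .$$

The hypothesis and Jensen's inequality give $\tilde{\mathbb E}Q_t^2\ge\tilde{\mathbb E}W_t^2$. Therefore
$$\tilde{\mathbb E}W_{t+1}^2=\tilde{\mathbb E}\big[v_t+(Q_t+e_t)^2\big]\ge\tilde{\mathbb E}\big[v_t+W_t^2-2R|e_t|\big].$$
Summing over $t$ yields $\Sigma\le R^2+2RF$. Substituting, and using $\sqrt{2R\rho\gamma F}\le F/2+R\rho\gamma$, we obtain
$$F\le2R\sqrt{\rho\gamma}+4R\rho\gamma=O(\Delta).$$

The hypothesis also gives $\tilde{\mathbb E}W_{T+1}\ge W_0(s)-F$. By (4), passing from $\tilde{\mathbb P}$ to $\hat{\mathbb P}^\pi$ costs at most $R\gamma$. □

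**Theorem 3 (Certified empowerment of a learnt model).** *Under any rule that collects at most $M$ transitions, with probability at least $1-3\delta/4$, (2) holds and*
$$|\hat{\mathcal E}(s)-\mathcal E(s)|\le C\iota\Big(\sqrt{\kappa\gamma(s)/b}+\gamma(s)\Big)$$
*at all times, for all states and for all three variants.*

*Proof.* We assume (2), and (3) for each of two families specified below. These events fail with total probability at most $3\delta/4$.

*Linearising entropy.* For a distribution $p$ on $\mathcal S$, put $\bar p=(1-1/M)p+1/(Mn)$ and $\theta_p=-\log\bar p$. Then $0\le\theta_p\le\iota$ and $\theta_p\le-\log p+2/M$. Since $\mathrm{Hel}^2(p,\bar p)\le2/M$, (F3) gives, for every distribution $q$,
$$0\le q\theta_p-H(q)=D(q\|\bar p)\le(2+\iota)\big(2\,\mathrm{Hel}^2(q,p)+4/M\big).\tag{5}$$
Applying (5) to both $q$ and $p$,
$$|H(q)-H(p)|\le|(q-p)\theta_p|+O\big(\iota\,\mathrm{Hel}^2(q,p)+\iota/M\big).\tag{6}$$

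*Process empowerment.* Let $\pi^*$ be optimal from $s$ in the true environment, and put $q^*=q^{\pi^*}$. Move the law of $X_T$ from that of $\pi^*$ towards that of any $\pi$. The one-sided derivative of the objective is at most zero, which says that
$$\mathbb E^\pi\big[-\log q^*(S_{T+1})-h(X_T)\big]\le\mathcal E^{\rm PR}(s).$$
Define the terminal reward $g(x,y)=\theta_{q^*}(y)-h(x)\in[-\iota,\iota]$. By the last display and (5),
$$\mathcal E^{\rm PR}(s)\le\mathbb E^{\pi^*}g\le\max_\pi\mathbb E^\pi g\le\mathcal E^{\rm PR}(s)+2/M.\tag{7}$$

For each start state, put in $\mathcal F$ the true value functions of $\pi^*$ for $g$, the negatives of the true optimal value functions for $g$, and all $\pm g(x,\cdot)$. Add the functions $\theta_{P_x}$. This makes at most $e^{2\iota}$ functions, so $\kappa=1$ is allowed.

The value functions of $\pi^*$ satisfy the hypothesis of Proposition 2 for $\pi^*$. The negated optimal ones satisfy it for every $\pi$. With (7), we get
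$$\hat{\mathbb E}^{\pi^*}g\ge\mathcal E^{\rm PR}(s)-O(\Delta),\qquad \max_\pi\hat{\mathbb E}^\pi g\le\mathcal E^{\rm PR}(s)+O(\Delta).\tag{8}$$

By (2), (3) and (6), the row entropies satisfy
$$|\hat h(x)-h(x)|=O\big(\iota\sqrt{u(x)/b}+\iota u(x)\big).$$
This also holds trivially when $u(x)=1$. An alarm at time $T$ implies $\tau\le T$, so $\hat{\mathbb E}^\pi u(X_T)\le\gamma(s)$. By Jensen's inequality, $\hat{\mathbb E}^\pi|\hat h-h|(X_T)=O(\Delta)$. The learnt objective is therefore, uniformly in $\pi$,
$$H(\hat q^\pi)-\hat{\mathbb E}^\pi\hat h(X_T)=\hat{\mathbb E}^\pi g-\big[\hat q^\pi\theta_{q^*}-H(\hat q^\pi)\big]+O(\Delta).$$
The bracket is nonnegative for every $\pi$. For $\pi=\pi^*$ it is $O(\iota\gamma)$, by (5) and Proposition 1. Both directions of the claim now follow from (8).

*Option-based empowerment.* Proposition 1 and convexity of $\mathrm{Hel}^2$ give $\mathrm{Hel}^2(\hat q,q)\le5\gamma$ for the output law of any mixture of policies. By (6), its entropy changes by $O(\iota\sqrt\gamma)$. Thus the mutual information of every input distribution changes by $O(\iota\sqrt\gamma)$, and so does the capacity. The same argument covers open-loop empowerment when $T+1\ge b$.

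*Open-loop empowerment with $T+1<b$.* Let $w^*$ achieve capacity and let $q^*$ be its output law. Optimality gives $D(q^\sigma\|q^*)\le\mathcal E^{\rm OL}(s)$ for all $\sigma$.

Let $\mathcal F$ contain, for each start state and each $\sigma$, the value functions of $\sigma$ for the terminal rewards $\pm\theta_{q^*}$ and $\pm\theta_{q^\sigma}$. There are at most $4n(T+1)|\mathcal A|^{T+1}\le e^{(T+1)\iota}$ of them. Propositions 1 and 2 and (6) show that $q^\sigma\theta_{q^*}$ and $H(q^\sigma)$ each change by $O(\Delta)$ in the learnt model.

Hence an input distribution $w$, with learnt output law $\hat q^w$, has learnt mutual information
$$\sum_\sigma w_\sigma\big[q^\sigma\theta_{q^*}-H(q^\sigma)\big]-\big[\hat q^w\theta_{q^*}-H(\hat q^w)\big]+O(\Delta).$$
The sum is at most $\mathcal E^{\rm OL}(s)+2/M$ for every $w$, and at least $\mathcal E^{\rm OL}(s)$ for $w^*$. The last bracket is nonnegative, and it is $O(\iota\gamma)$ for $w^*$. □

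### 3.2 Exploration with early stop

The certificate indicates where to explore: the agent should follow the policy most likely to ring the alarm.

**Algorithm 1** Certified empowerment learning

1. **Initialise** all counts to zero.
2. **repeat** for at most $K$ episodes
3. &emsp;compute $\hat P$, $u$ and the backward pass (1)
4. &emsp;**if** $\max_s\gamma(s)\le\gamma_0$, leave the loop
5. &emsp;run the maximising policy of (1) from a state maximising $\gamma$, and update the counts
6. **Output** $\hat{\mathcal E}(s)$ for every $s$

**Theorem 4 (Episodes sufficient for the whole landscape).** *Let $\varepsilon,\delta\in(0,1/2)$ and fix a variant. With suitable parameters, among them $\iota=O(\log(n|\mathcal A|(T+1)/(\varepsilon\delta)))$, Algorithm 1 uses at most*
$$K=O\Big(n|\mathcal A|\Big(\frac{b\,\iota^3}{\varepsilon}+\frac{\kappa\,\iota^4}{\varepsilon^2}\Big)\Big)$$
*episodes. With probability at least $1-\delta$, its output satisfies $\max_s|\hat{\mathcal E}(s)-\mathcal E(s)|\le\varepsilon$.*

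*Proof.* Take $M=(Cn|\mathcal A|(T+1)/(\varepsilon\delta))^3$, the least admissible $\iota$, and
$$\gamma_0=c\min\Big\{\frac{\varepsilon}{\iota},\ \frac{b\varepsilon^2}{\kappa\iota^2}\Big\},\qquad K=\Big\lceil\frac{64\,n|\mathcal A|b\iota^2}{\gamma_0}\Big\rceil.$$
For small $c$, Theorem 3 gives error at most $\varepsilon$ once the test in line 4 passes. For large $C$, we have $K(T+1)\le M$. It remains to show that the test passes.

Let $u_j$ and $N_j$ be the values before episode $j$, and let $m_j(x)$ count the visits to $x$ during it. Put
$$Y_j=\min\Big\{1,\sum_xm_j(x)u_j(x)\Big\}\le\sum_x\min\{1,m_j(x)u_j(x)\}.$$
In the last sum, a pair contributes at most 1 in the first episode that visits it. Afterwards it contributes at most
$$4b\iota\min\{1,m_j(x)/N_j(x)\}\le4b\iota\log_2\big(N_{j+1}(x)/N_j(x)\big).$$
These terms telescope, so $\sum_jY_j\le n|\mathcal A|(1+4b\iota\log_2M)\le7n|\mathcal A|b\iota^2$.

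Let $\bar Y_j$ be the conditional mean of $Y_j$ given the earlier episodes. Since $Y_j\in[0,1]$, the process $\exp\sum_{i\le j}(\bar Y_i/2-Y_i)$ is a supermartingale. So, with probability at least $1-\delta/4$,
$$\sum_j\bar Y_j\le2\sum_jY_j+2\log(4/\delta)\le16\,n|\mathcal A|b\iota^2 .$$

Given the trajectory, the probability of an alarm is at most $Y_j$. When (2) holds, Proposition 1 therefore gives $\bar Y_j>\gamma_0/4$ in every episode that is run. Running all $K$ episodes would contradict the last display. □

Each episode requires one backward pass. For process empowerment, line 6 is a concave programme in $O((T+1)n|\mathcal A|)$ variables for each state, the problem addressed by Anonymous (2026). We make no claim about its computational cost for the other two variants.

### 3.3 Learning without choosing start states

An agent that always starts from one state cannot learn about regions it cannot reach. To use empowerment as a reward, it does not need to.

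**Corollary 5 (Interchangeable rewards).** *Suppose that all episodes start at $s_0$ and last $T'+T+1$ steps. With the number of episodes in Theorem 4, and $T'+T$ replacing $T$ inside $\iota$ only, a learner can ensure with probability at least $1-\delta$ that*
$$\mathbb E^\pi_{s_0}\big|\hat{\mathcal E}(S_t)-\mathcal E(S_t)\big|\le\varepsilon\qquad\text{for all policies }\pi\text{ and all }t\le T'.$$
*In particular, a policy that maximises the $T'$-step average of $\hat{\mathcal E}$ in the true environment is $2\varepsilon$-optimal for that of $\mathcal E$.*

*Proof.* Explore from $s_0$ alone, using (1) with $T'+T$ in place of $T$. The proof of Theorem 4 shows that the alarm probability over this longer horizon falls to $\gamma_0$. Let $\gamma$ still refer to the horizon $T+1$.

It suffices to consider Markov $\pi$, since these realise all state marginals. Follow $\pi$ for $t$ steps and then the maximising policy of (1). This shows that $\hat{\mathbb E}^\pi\gamma(S_t)\le\gamma_0$. The inequality $p\le2\hat p+2(\sqrt p-\sqrt{\hat p})^2$ and Proposition 1 then give $\mathbb E^\pi\gamma(S_t)\le12\gamma_0$. Apply Theorem 3 and Jensen's inequality, with a smaller constant $c$ in $\gamma_0$. □

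## 4 MATCHING LOWER BOUNDS

A useful approximation need not be numerically accurate, so we prove lower bounds for a weaker task. The learner is given a set of *candidate* states and must name one whose empowerment is within $\varepsilon$ of the best. Estimating the landscape to error $\varepsilon/2$ solves this task.

**Theorem 6 (Episodes necessary to select an empowered state).** *There are absolute constants $C,c>0$ such that the following holds. Let $n\ge C$, $2\le b\le n$, $|\mathcal A|\ge2$, $2^T|\mathcal A|\ge C$ and $\varepsilon\le c$. For option-based empowerment let also $T\ge1$. If a learner uses at most $K$ episodes and succeeds with probability at least $2/3$ in every environment, then*
$$K\ge c\,n|\mathcal A|\Big(\frac1{\varepsilon^2}+\frac{b}{\varepsilon\log b}+\frac{\kappa}{\varepsilon^2\log^4b}\Big).$$
*This remains true if episodes may have any length, all candidates have empowerment at most two bits and, when $T\ge2\log_2n$, there are only two candidates.*

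*Proof.* Steps 1 and 2 are common to the three terms. Steps 3 to 5 prove one term each, which suffices.

**Step 1: the environment.** Unknown rows lead into a *tail*, a set of at most $n/4$ states with known dynamics. The tail has a length $r\le\min\{T,n/32\}$. A path that enters it stays for at least $r$ more steps and reaches an absorbing sink within $2r+1$ steps.

Put $d=\min\{T-r,\lfloor\log_2(n/32)\rfloor\}$. We use deterministic binary trees of depth $d$, in which actions select a child. The $|\mathcal A|$ rows at each leaf are unknown. Let $e_0$ denote the empowerment of a root at horizon $d+r+1$.

If $d=T-r$, take $\lfloor n/2^{d+3}\rfloor$ trees and let the candidates be their roots.

Otherwise take two trees. Precede each by a deterministic cycle of length $d+2r+3$, with one state at which one action exits to the root. The candidate is the cycle state from which the exit state is occupied at time $T-r-d-1$. An agent can then do three things:

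- exit at that time and finish in the tail;
- exit on an earlier lap, if there is one, and be in the sink by time $T$;
- never exit, and finish in one fixed cycle state.

These choices have disjoint outputs, so the exponentials of their capacities add.

In both cases a candidate has empowerment $\log(e^{e_0}+j)$, where $j\in\{0,1,2\}$ is the same for all candidates. A gap of $4\varepsilon$ between roots thus gives a gap greater than $\varepsilon$ between candidates. We will always have $e_0\le\log2$, so candidates have at most two bits.

When $r=0$, any law of $X_T$ on a tree's rows can be chosen. For all three variants, $e_0$ is then the capacity of the channel formed by those rows. We use $r>0$ only for the open-loop and option-based variants.

The construction has $\Omega(n|\mathcal A|)$ unknown rows and at most $n$ states, and we pad it with isolated states. Every episode, from any start, uses at most one unknown row.

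**Step 2: hiding one block.** Each unknown row is attached to a hidden distribution, its *source*. A transition from the row is a known function of one draw from the source. The sources of each tree are grouped into *blocks* of $k$, where $k$ is an absolute constant. The size conditions ensure that each tree holds a block. Leftover rows duplicate other rows of their tree. There are $B=\Omega(n|\mathcal A|)$ blocks, equally many per tree.

Suppose that two priors $\Pi_0,\Pi_1$ on blocks have the following properties.

- (a) A tree containing a $\Pi_1$ block has $e_0$ larger by at least $4\varepsilon$ than any tree with only $\Pi_0$ blocks.
- (b) The joint laws of the first $N_0$ draws from each source of a block, under the two priors, are within $1/20$ in total variation.

Draw one uniformly chosen block from $\Pi_1$ and the others independently from $\Pi_0$. By (a), the learner must name the candidate that owns the special block.

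Let $E_i$ be the event that the learner names the owner of block $i$ or samples that block more than $N_0$ times. This event depends on block $i$ only through the draws in (b). Making block $i$ special therefore raises its probability by at most $1/20$.

When all blocks come from $\Pi_0$, the average of $\Pr(E_i)$ over $i$ is at most $1/2+K/(BN_0)$. Success with probability $2/3$ hence requires
$$K\ge BN_0/10=\Omega(n|\mathcal A|N_0).\tag{9}$$

**Step 3: the term $1/\varepsilon^2$.** Let
$$f(z)=\tfrac{1+z}2\log(1+z)+\tfrac{1-z}2\log(1-z),$$
the divergence from uniform of a random sign with mean $z$. Take $r=0$, $k=1$ and the tail $\{+,-\}$. A source is a sign with mean $z$. It serves two rows, one of which flips the sign.

The capacity of a tree is the largest $f(z)$ among its sources. Indeed, comparison with the uniform output gives the upper bound, and the two opposite rows attain it.

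Use $z=1/2$ for $\Pi_0$ and $z=1/2+8\varepsilon$ for $\Pi_1$. Property (a) holds because $f'\ge1/2$ on $[1/2,1)$. Pinsker's inequality gives (b) with $N_0=\Omega(1/\varepsilon^2)$.

This also proves the second term when $b$ is bounded, and the third when $\kappa$ is bounded. We may therefore assume below that the parameter $m$ exceeds any given constant. The notation $o(1)$ refers to $m\to\infty$, and $L=\lceil2\log_2m\rceil$.

**Step 4: the term $b/(\varepsilon\log b)$.** Take $r=0$ and $m=\min\{b,\lfloor n/4\rfloor\}-1$. The tail has $m$ symbols and one erasure symbol. Each source serves one row. It outputs a draw from a distribution $p$ on the $m$ symbols with probability $\alpha$, and an erasure otherwise. Erasure multiplies the capacity by exactly $\alpha$.

Appendix A.1 constructs variables $U_0,U_1\in[0,L^2]$ with mean 1, variance $O(1)$ and equal first $L$ moments. The numbers $\phi_v=\mathbb E[U_v\log U_v]=O(1)$ satisfy $\phi_1-\phi_0\ge c_1$, an absolute positive constant. Under $\Pi_v$, each source independently takes $p$ proportional to $m$ independent copies of $U_v$.

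These variables are bounded by $L^2=O(\log^2m)$. By Hoeffding's inequality, with probability $1-o(1)$ every source of a block has $D(p\|\mathrm{unif})=\phi_v+o(1)$, and the average $p^{\rm av}$ of the $k$ distributions has
$$D(p^{\rm av}\|\mathrm{unif})\le\chi^2(p^{\rm av}\|\mathrm{unif})=\operatorname{Var}(U_v)/k+o(1).$$
Fix a large constant $k$. Condition each prior on the event that the individual divergences are within $c_1/8$ of $\phi_v$ and that of $p^{\rm av}$ is at most $c_1/4$. This changes the prior by $o(1)$ in total variation.

An ordinary tree now has capacity at most $\alpha(\phi_0+c_1/8)$. The uniform input on a special block achieves at least $\alpha(\phi_1-3c_1/8)$. So (a) holds with $\alpha=8\varepsilon/c_1$, and all capacities are $O(\varepsilon)$.

For (b), consider first the unconditioned priors. Observe each symbol a Poisson number of times, with mean $U/(4eL)$, where $U$ is its weight. These means are at most $\mu=L/(4e)$. Expand the Poisson probabilities in powers of the mean. Terms of degree at most $L$ cancel, so the two laws of one count differ in total variation by at most
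$$\sum_{i>L}\frac{(2\mu)^i}{i!}\le2^{-L}.$$
All the counts of a block thus differ by at most $km2^{-L}=o(1)$.

In random order, the observations of a source are independent draws from $p$. With probability $1-o(1)$ there are at least $m/(8eL)$ of them. With probability $1-o(1)$, this is enough to supply the unerased symbols among $N_0=\lfloor m/(16eL\alpha)\rfloor$ draws. So (b) holds with $N_0=\Omega(b/(\varepsilon\log b))$.

**Step 5: the term $\kappa/(\varepsilon^2\log^4b)$.** Only the option-based and open-loop variants remain. Take $k=1$. A source has a parameter $z\in[-1,1]^m$. It outputs a uniform index $i\le m$ and a sign with conditional mean $z_i$. As in Step 3 it serves two rows, one of which flips the sign.

Label the actions with signs, using both. At a *gate*, the sign of the state is overwritten by that of the action with probability $1/2$. The tails are as follows.

- *Options.* Take $m=\lfloor\min\{b/2,n/32\}\rfloor$ and $r=1$. The landing state passes through a gate into a second copy of $[m]\times\{\pm\}$, and then goes to the sink.
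- *Open-loop.* Take $r=m=\lfloor\min\{b/2,n/32,T/2\}\rfloor$. The tail is $[2m]\times\{\pm\}$. Each step raises the index by one, and index $2m$ leads to the sink. The step from $m$ to $m+1$ is a gate, and all other steps keep the sign.

In both cases $m=\Omega(\kappa)$, and the agent can choose a separate gate action for each landing index. An option does so by observing the index. An action sequence does so because different indices reach the gate at different times.

After any given row, the final index is uniform. The final sign has conditional mean $(\pm z_i+a_i)/2$, where $a_i\in[-1,1]$ is the mean gate action. The divergence of the output from uniform is therefore at most
$$\Phi(z)=\frac1m\sum_if\Big(\frac{1+|z_i|}2\Big).$$
Use the unflipped row with $a_i=\operatorname{sgn}z_i$, or the flipped row with $a_i=-\operatorname{sgn}z_i$, where $\operatorname{sgn}0=1$. Both outputs attain $\Phi(z)$, and their average is uniform. Hence $e_0$ is exactly the largest $\Phi(z)$ in the tree.

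Let $J=\mathrm{Bin}(2L,1/2)-L$. Let $J_0$ and $J_1$ be $J$ conditioned to be even and odd respectively. By Appendix A.2, their moments agree below order $2L$, and $\mathbb E|J_1|-\mathbb E|J_0|\ge1/(2\sqrt L)$. Under $\Pi_v$, the $z_i$ are independent copies of $\eta J_v/L$.

Expand $f$ at $1/2$. For $\eta\le cL^{-3/2}$, the mean of $\Phi$ under $\Pi_1$ exceeds that under $\Pi_0$ by at least
$$\eta L^{-3/2}/8-O(\eta^2)\ge\eta L^{-3/2}/16 .$$
The standard deviation of $\Phi$ is $O(\eta/\sqrt m)$. At a cost of $o(1)$ in total variation, we may condition each prior on $\Phi$ being within $\eta L^{-3/2}/64$ of its mean. Then (a) holds with $\eta=128\,\varepsilon L^{3/2}$, which is admissible if $\varepsilon\le c'L^{-3}$.

For (b), return to the unconditioned priors and take $N_0=\lfloor m/(4\eta^2)\rfloor$. The sampled indices have the same law under both priors. By a Chernoff bound, with probability $1-o(1)$ each index occurs $t\le1/(2\eta^2)$ times.

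Given the indices, signs at different indices are independent. The $t$ signs $\xi_1,\dots,\xi_t$ at index $i$ have density $\mathbb E\prod_j(1+\xi_jz_i)$ with respect to the uniform law. By Parseval's identity, the squared $L^2$ distance between the two densities is at most
$$\sum_{l\ge2L}\binom tl(2\eta^l)^2\le4\sum_{l\ge2L}(t\eta^2)^l\le8\cdot4^{-L}.$$
Over all indices, the total variation distance is at most $2m2^{-L}+o(1)=o(1)$. So (b) holds with $N_0=\Omega(\kappa/(\varepsilon^2L^3))$, and (9) gives the third term because $L=O(\log b)$.

If instead $\varepsilon>c'L^{-3}$, the third term is $O(b/(\varepsilon\log b))$ and follows from Step 4. □

## 5 DISCUSSION

The proofs show why the three rates differ. The term $b/\varepsilon$ pays for the curvature of entropy and is common to all variants. The term $\kappa/\varepsilon^2$ pays for the rewards on which the model must be accurate. After the Markov reduction, the noise term of process empowerment is linear in the law of the last state-action pair, so one reward per start state suffices. Open-loop empowerment needs one for each action sequence. Options can test a row against an arbitrary pattern of signs, as in Step 5.

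With $b=2$, as for sticky actions in a deterministic gridworld, the three rates coincide. For dense dynamics, a bounded horizon and a small constant $\varepsilon$, Theorem 6 requires $\Omega(n^2|\mathcal A|/\log n)$ episodes. A given extrinsic reward can be optimised in that setting with $\tilde O(n|\mathcal A|)$ samples (Sidford et al., 2018). An empowerment estimator that is reliably this economical must rely on further structure in the environment.

Theorem 3 applies to the training loop suggested by Anonymous (2026), in which learnt empowerment itself drives exploration. We do not prove that this loop makes the certificate small. Algorithm 1 explores with a separate policy.

Our results are tabular and worst-case, and they leave logarithmic gaps. They measure additive error and selection, and do not bound the scale-free STARC distance used in that work. The constants have not been optimised, and we report no experiments.

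## 6 CONCLUSION

We have studied how much experience empowerment requires when tabular dynamics are unknown. The contributions are:

- A computable error bar for the empowerment of a learnt model, valid under any adaptive data collection with a given budget.
- An algorithm that learns the whole process-empowerment landscape in $\tilde O(n|\mathcal A|(b/\varepsilon+1/\varepsilon^2))$ episodes with chosen start states, and a corresponding guarantee from a fixed start.
- Upper and lower bounds for process, open-loop and option-based empowerment that match up to logarithms under the size conditions of Theorem 6, and that separate the three variants.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## A THE MOMENT-MATCHED VARIABLES

### A.1 The variables of Step 4

The change of measure below follows Wu & Yang (2016). We use explicit nodes so that the variances stay bounded, which allows a constant block size.

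Let $L\ge3$ and $\Xi=\{2,3,5\}\cup\{1,4,\dots,L^2\}$. For $x\in\Xi$ put
$$\nu_x=\frac{(L!)^2}{\prod_{x'\in\Xi\setminus\{x\}}(x'-x)}.$$
Partial fractions give
$$\sum_x\frac{\nu_x}{x+y}=\frac1{(2+y)(3+y)(5+y)\prod_{j=1}^L(1+y/j^2)}.\tag{10}$$
Expanding at $y=\infty$ shows that $\sum_x\nu_xx^i=0$ for $0\le i\le L+1$.

The right side of (10) is positive for $y\ge0$ and at least $1/(72e^2)$ on $[0,1]$. Integrating (10) over $y\ge0$ gives
$$-\sum_x\nu_x\log x\ge\frac1{72e^2}.$$

Next, $\prod_{i\le L,\,i\ne j}|i^2-j^2|=(L-j)!\,(L+j)!/(2j^2)\ge(L!)^2/(2j^2)$. Hence
$$|\nu_{j^2}|\le\frac{2j^2}{|(j^2-2)(j^2-3)(j^2-5)|}=O(j^{-4}).$$
For $x\in\{2,3,5\}$ the product $\prod_j(1-x/j^2)$ converges to a nonzero limit, so $|\nu_x|=O(1)$. Thus $\sum_x|\nu_x|\,x=O(1)$. Also $|\nu_1|=L/(4(L+1))\ge1/8$. The positive and negative parts $\nu^\pm$ therefore have a common mass $Z$ lying between two positive absolute constants.

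Define
$$\Pr(U_0=x)=\frac{\nu_x^+}{Zx},\qquad \Pr(U_1=x)=\frac{\nu_x^-}{Zx},$$
and put the remaining mass at 0. This is possible because $x\ge1$. Both variables lie in $[0,L^2]$ and have mean 1 and second moment $O(1)$. Their moments agree up to order $L+2$. Finally,
$$\phi_1-\phi_0=-\frac1Z\sum_x\nu_x\log x\ge c_1>0 .$$

### A.2 The variables of Step 5

Write $(\nabla^2\psi)(j)=\psi(j+1)-2\psi(j)+\psi(j-1)$. Each parity of $J$ has probability $1/2$, so
$$\mathbb E\psi(J_1)-\mathbb E\psi(J_0)=-2\cdot4^{-L}\sum_{j=-L}^L(-1)^j\binom{2L}{L+j}\psi(j)=-2\cdot4^{-L}\big((-\nabla^2)^L\psi\big)(0).$$
This vanishes for polynomials of degree below $2L$.

For $\psi(j)=|j|$ we have $\nabla^2\psi=2\cdot\mathbf 1[j=0]$. The difference is then
$$4^{1-L}\binom{2L-2}{L-1}\ge\frac1{2\sqrt L}.$$
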